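# Minimax Estimation and Variable Selection for Function-on-Function Linear Regression with Many Predictors and Few Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study function-on-function linear regression with $p$ fully observed predictors, at most $d$ of them relevant, where both numbers may grow with the sample size. We assume polynomial eigenvalue decay, the usual smoothness of the coefficients, and well-conditioned correlations. Each standardized principal component score needs only $q>2$ moments, the error needs $\min(q,4)$ moments, and no eigenvalue spacing is required. We give a robust group SCAD thresholding procedure, tuned using the parameters of the model class, together with lower bounds that hold when the class constant is large enough. These determine the minimax estimation rate for all $p$ and $d$ when $q$ is at least an explicit number $q^*<4$, and for every $q>2$ when $p/d$ is bounded. Below $q^*$, the classical rate is unattainable even with one predictor. For every $q>2$, we obtain necessary and sufficient growth conditions for uniformly consistent estimation and selection.

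**Key words and phrases:** Functional principal component analysis, group SCAD, heavy tails, minimax rate, selection consistency.

## 1. Introduction

Functional principal component analysis (FPCA) is a standard way to fit regression models whose predictors are curves. Suppose that the predictor's eigenvalues decay like $l^{-\alpha}$ and the coefficients of the slope decay like $l^{-\gamma}$. Hall and Horowitz (2007) showed that the minimax squared error is of order $n^{-(2\gamma-1)/(\alpha+2\gamma)}$, and Imaizumi and Kato (2018) extended this to functional responses. Both papers treat one predictor with four moments and well-spaced eigenvalues.

With several predictors, one must also decide which to keep. Lian (2013) used the group smoothly clipped absolute deviation (SCAD) penalty for a scalar response. Cai, Xue and Cao (2022), hereafter CXC, treated a functional response. Their Theorem 1 gives estimation and selection consistency of a local minimizer for fixed $p$, again under fourth moments and spacing conditions. With additional smoothness, they obtain the rate $n^{-(2\gamma-3/2)/(\alpha+2\gamma)}$. They leave open what happens when $p$ diverges.

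Related results cover parts of this question. Fang, Guo and Qiao (2022) give high-dimensional upper bounds for functional responses under sub-Gaussian and spacing conditions. Guo, Li and Hsing (2023) and Wu, Luo and Zhang (2026) prove selection consistency and minimax prediction rates for scalar responses and light-tailed predictors. Mostafaiy (2026) obtains minimax rates for a scalar response and fixed $p$ under fourth moments. For heavy-tailed vector predictors, Liu and Novikov (2024) use entrywise moment conditions with sample sizes quadratic in the sparsity, and Zhou et al. (2026) give upper bounds and separate lower bounds for two parts of the gradient. None of these works determines the minimax rate, or the admissible growth of $p$ and $d$, under the moment conditions of CXC.

We strengthen the theorem of CXC in three ways, using a different, nonadaptive estimator. Our conditions (H1)–(H4) keep their smoothness requirement in the predictor direction and their correlation condition, drop the spacing conditions, and allow any moment order $q>2$. The lower bounds require the constant in these conditions to be large enough.

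First, let $L=\log(ep/d)$ and $q^*=4(\alpha+2\gamma)/(3\alpha+2\gamma)<4$. For $q\ge q^*$ and all $n$, $p$ and $d$, the minimax total squared error is of order

$$
d\,\min\left[1,\ n^{-\frac{2\gamma-1}{\alpha+2\gamma}}+\Big(\frac Ln\Big)^{\frac{2\gamma-1}{\alpha+2\gamma-1}}+\Big\{d\Big(\frac Ln\Big)^{1-2/q}\Big\}^{2\gamma-1}\right]. \tag{1.1}
$$

Second, for fixed $p$ we find the minimax rate for every $q>2$. It equals the Hall–Horowitz rate if and only if $q\ge q^*$. Below $q^*$ there are two slower regimes, caused by uncertainty about the eigenfunctions that define smoothness.

Third, we characterize when consistency survives the growth of $p$ and $d$. For $q=4$, uniformly consistent estimation is possible exactly when $d^{4\gamma/(2\gamma-1)}L=o(n)$. Uniformly consistent selection is possible exactly when $d^{2(\alpha+2\gamma)/(\alpha+2\gamma-1)}L=o(n)$.

Several tools are borrowed. We use the metric median of Hsu and Sabato (2016), the clipped mean of Catoni and Giulini (2018), and the perturbation argument of Davis and Kahan (1970). Robust gradient steps follow Prasad et al. (2020) and Liu, Li and Caramanis (2019), and geometrically decreasing thresholds appear in Ndaoud (2020). The first two terms of (1.1) parallel the sparse additive rates of Raskutti, Wainwright and Yu (2012). Hiding variation on a rare event is a known source of lower bounds (Devroye et al. (2016); Lecué and Mendelson (2017)).

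Section 2 sets up the model and the estimator, Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1. Function-on-function linear model

We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$, where

$$
Y(t)=\sum_{j=1}^p\int_{\mathcal S}\beta_j(t,s)X_j(s)\,ds+\epsilon(t),\qquad t\in\mathcal T. \tag{2.1}
$$

All curves have mean zero, and $\epsilon$ is independent of the predictors. The set $S=\{j:\beta_j\ne0\}$ has at most $d$ elements, where $1\le d\le p$.

Let $B_j$ be the operator with kernel $\beta_j$. The covariance operator $\Gamma_j$ of $X_j$ has nonincreasing eigenvalues $\rho_{jl}$ and a complete orthonormal eigenbasis $\{\psi_{jl}\}$. The scores are $\xi_{jl}=\langle X_j,\psi_{jl}\rangle$. The symbol $\|\cdot\|$ denotes the Hilbert space norm, which is the Hilbert–Schmidt norm for operators.

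With $q,\alpha,\gamma,K$ as in Section 3, put

$$
\nu=\frac{\alpha+2\gamma-1}{2},\quad \bar q=\min(q,4),\quad \kappa=1-\frac2q,\quad \bar\kappa=1-\frac2{\bar q},\quad \delta_n=n^{-\bar\kappa}.
$$

### 2.2. Estimation method

Choose a real truncation parameter $m\ge1$ and a level $\eta\in(0,1)$. Let $h=\log(e/\eta)$, $\mu=m^{-\alpha}$ and

$$
\lambda^2=\frac{m+Lh}{n}+m^{-2\nu}+\frac{\delta_n^2m^{1-2\alpha}}{\eta}. \tag{2.2}
$$

For a positive semidefinite operator $\Gamma$, write $\|H\|_\Gamma=\|(\Gamma+\mu)^{-1/2}H(\Gamma+\mu)^{-1/2}\|$. The constants $A\ge1$ and $c_0,c_1\in(0,1)$ below are fixed in Appendix A. Split the sample into three parts of size $\lfloor n/3\rfloor$.

**(a) Preliminary covariances.** From the first part, form $N=\lceil8\log(ep/\eta)\rceil$ blocks of size $n'=\lfloor n/(3N)\rfloor$. Let $\Gamma_j^{(k)}$ be the average of $X_j\otimes X_j$ over block $k$. The radius of block $k$ is the smallest $x$ such that $\|\Gamma_j^{(k')}-\Gamma_j^{(k)}\|_{\Gamma_j^{(k)}}\le x$ for more than half of the indices $k'$. Let $\check\Gamma_j$ be a block average of smallest radius.

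**(b) Trimmed FPCA.** Let $\hat\Gamma_j$ be the average over the second part of

$$
(X_j\otimes X_j)\,1\{\|(\check\Gamma_j+\mu)^{-1/2}X_j\|^2\le mn^{2/\bar q}\},
$$

and let $(\hat\rho_{jl},\hat\psi_{jl})$ be its eigenpairs. Retain predictor $j$ if $\|\hat\Gamma_j-\check\Gamma_j\|_{\check\Gamma_j}\le1/10$. Otherwise discard it and set $\hat\beta_j=0$.

**(c) Thresholded gradient steps.** Let $\varrho=1-(2K)^{-2}$, $\varsigma=\varrho^{-1/(3\nu)}$ and $R=\lfloor\log m/\log\varsigma\rfloor$. For $0\le r\le R$, put

$$
m_r=\varsigma^{r-R}m,\qquad \mu_r=m_r^{-\alpha},\qquad \lambda_r=c_0^{-1}(m/m_r)^\nu\lambda .
$$

For $1\le r\le R$, put

$$
n_r=\big\lfloor(1-\varsigma^{-1/2})\varsigma^{(r-R)/2}n/3\big\rfloor,\quad L_r=Lh+R-r,\quad \pi_r=L_r/n_r,\quad \tau_r=c_1\lambda_r/\pi_r.
$$

Let $Z_j^r$ be the vector of scores $Z_{jl}=\hat\rho_{jl}^{-1/2}\langle X_j,\hat\psi_{jl}\rangle$ with $\hat\rho_{jl}\ge\mu_r$. Each score has a coefficient in $L_2(\mathcal T)$, so the response is never truncated. Coefficient arrays are padded with zeros when $r$ increases.

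Start from $\hat\theta^0=0$. At stage $r$, take $n_r$ unused observations from the third part, which is possible because $\sum_r n_r\le n/3$. Let $\hat g_j$ be the average over them of $V_j\min(1,\tau_r/\|V_j\|)$, where

$$
V_j=Z_j^r\otimes\Big(Y-\sum_{k,l}Z_{kl}\hat\theta_{kl}^{r-1}\Big).
$$

Update

$$
\hat\theta_j^r=F_{\lambda_r}\big\{\hat\theta_j^{r-1}+\hat g_j/(2K)\big\}.
$$

Here $F_x$ is the group SCAD thresholding map at level $x$ (Fan and Li (2001); equation (4.2) of CXC). Any map with the following properties may be used instead:

$$
F_x(z)=0\ \text{ if }\|z\|\le x,\qquad \|F_x(z)\|\le\|z\|,\qquad \|F_x(z)-z\|\le x. \tag{2.3}
$$

**(d) Output.** Set

$$
\hat\beta_j(t,s)=\sum_{l:\hat\rho_{jl}\ge\mu}\hat\rho_{jl}^{-1/2}\hat\theta_{jl}^R(t)\hat\psi_{jl}(s),\qquad \hat S=\{j:\|\hat\theta_j^R\|>A\sqrt d\,\lambda_R\}.
$$

## 3. Asymptotic Properties

Fix $q>2$, $\alpha>1$, $\gamma>\alpha/2+1$ and $K\ge1$. The positive constants $c$ and $C$ depend only on these four numbers. Let $\mathcal P$ be the class of laws (2.1) with $|S|\le d$ that satisfy the following conditions for all $j$ and $l$, for some choice of eigenbases.

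(H1) $\mathbb E|\xi_{jl}|^q\le K\rho_{jl}^{q/2}$ and $\mathbb E\|\epsilon\|^{\bar q}\le K$.

(H2) $K^{-1}l^{-\alpha}\le\rho_{jl}\le Kl^{-\alpha}$.

(H3) $\|B_j\psi_{jl}\|\le Kl^{-\gamma}$.

(H4) For all $f_1,\ldots,f_p\in L_2(\mathcal S)$,

$$
K^{-1}\sum_j\operatorname{var}\langle X_j,f_j\rangle\le\operatorname{var}\Big(\sum_j\langle X_j,f_j\rangle\Big)\le K\sum_j\operatorname{var}\langle X_j,f_j\rangle .
$$

The truncation parameter must satisfy

(H5) $1\le m\le c_0h^{-1}\min\{(n/L)^{1/3},\ d^{-1}(n/L)^\kappa\}$.

Conditions (C1), (C2), (C3) and (C6) of CXC imply (H1)–(H4), respectively, with $q=4$, $\alpha=\alpha_2$ and $\gamma=\gamma_2$. We assume nothing about the spectrum of $Y$ or about the smoothness of $\beta_j$ in $t$.

**Theorem 1.** *There are constants $A,c_0,c_1$, depending only on $(q,\alpha,\gamma,K)$, such that under (H1)–(H5) the following hold together with probability at least $1-4\eta$.*

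*(a) (Estimation)*

$$
\sum_{j=1}^p\|\hat\beta_j-\beta_j\|^2\le Cd\left\{\frac{m^\alpha(m+Lh)}n+m^{1-2\gamma}+\frac{\delta_n^2m^{1-\alpha}}{\eta}\right\}.
$$

*(b) (Selection) $\hat S\subseteq S$, and $\hat S$ contains every $j$ with $\|\beta_j\|^2>C(d\lambda^2)^{(2\gamma-1)/(2\nu)}$.*

For the lower bounds, define

$$
M_1=n^{\frac1{2\nu+1}},\quad M_2=(n/L)^{\frac1{2\nu}},\quad M_3=\frac{(n/L)^\kappa}{d},\quad M_4=(n\delta_n^2)^{\frac1{2\alpha}},\quad M_5=\frac1{d\delta_n},
$$

$$
M=\max\{1,\min(M_1,M_2,M_3)\},\qquad \bar M=\max\{1,\min(M_4,M_5)\}.
$$

**Theorem 2.** *There is $K_0=K_0(q,\alpha)$ such that the following hold for $K\ge K_0$, $n\ge1$ and $1\le d\le p$.*

*(a) For every estimator $\check\beta$, there is a law in $\mathcal P$ under which, with probability at least $0.03$,*

$$
\sum_j\|\check\beta_j-\beta_j\|^2\ge cd\,(M^{1-2\gamma}+\delta_n^2\bar M^{1-\alpha}).
$$

*(b) For every selector, there is a law in $\mathcal P$ under which, with probability at least $1/4$, it includes an irrelevant predictor or omits one with $\|\beta_j\|^2\ge c\min(1,dM_3^{-2\nu})^{(2\gamma-1)/(2\nu)}$.*

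Define the minimax error $\mathcal R$ as the infimum of those $x$ for which some estimator has total squared error at most $x$ with probability at least $0.98$ under every law in $\mathcal P$. Any higher fixed confidence level below one gives the same bounds, with different constants.

**Corollary 1.** *Let $K\ge K_0$.*

*(a) If $q\ge q^*$, then $\mathcal R\asymp dM^{1-2\gamma}$, which has the order (1.1), uniformly in $n$, $p$ and $d$.*

*(b) For every $q>2$,*

$$
cd\,(M^{1-2\gamma}+\delta_n^2\bar M^{1-\alpha})\le\mathcal R\le Cd\,(M^{1-2\gamma}+L^{\alpha-1}\delta_n^2\bar M^{1-\alpha}).
$$

*The bounds match when $p/d$ is bounded.*

*(c) For fixed $p$ and every $q>2$, we have $\mathcal R\asymp n^{-\mathfrak e}$, where*

$$
\mathfrak e=\min\left\{\frac{2\gamma-1}{\alpha+2\gamma},\ \frac{\alpha-1+2(\alpha+1)\kappa}{2\alpha},\ (\alpha+1)\kappa\right\}.
$$

*The first entry attains the minimum if and only if $q\ge q^*$.*

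Now let $p$ and $d$ depend on $n$. An estimator is *uniformly consistent* if its total squared error tends to zero in probability, uniformly over $\mathcal P$. A selector $\check S$ is *uniformly consistent* if, for each $x>0$, the probability of $\{j:\|\beta_j\|\ge x\}\subseteq\check S\subseteq S$ tends to one uniformly over $\mathcal P$.

**Corollary 2.** *Let $K\ge K_0$ and $q>2$.*

*(a) A uniformly consistent estimator exists if and only if $dM^{1-2\gamma}\to0$. For $q\le4$, this is equivalent to $d^{2\gamma/(2\gamma-1)}=o\{(n/L)^\kappa\}$.*

*(b) A uniformly consistent selector exists if and only if $d^{(\alpha+2\gamma)/(\alpha+2\gamma-1)}=o\{(n/L)^\kappa\}$.*

**Remark 1.** Fix $p$ and a law with $q>q^*$, which includes the setting of CXC. Take $m=n^{1/(\alpha+2\gamma)}$ and $\eta=1/\log n$, so that (H5) holds for large $n$. Replace $\hat\beta_j$ by zero for $j\notin\hat S$. Each removed estimate has squared norm at most $Cdm^\alpha\lambda^2$, so the order in Theorem 1(a) is unchanged. With probability tending to one, the resulting estimator has support $S$ and squared error $O(n^{-(2\gamma-1)/(\alpha+2\gamma)})$. This improves the rate of CXC by the factor $n^{1/(2\alpha+4\gamma)}$.

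**Remark 2.** If the $\Gamma_j$ are known, we may take $\hat\Gamma_j=\Gamma_j$, and the proof of Theorem 1 applies without the last term of (2.2). For fixed $p$, the Hall–Horowitz rate is then attained whenever $\kappa\ge1/(\alpha+2\gamma)$. Hence, for $2+2/(\alpha+2\gamma-1)\le q<q^*$, not knowing the covariance operators costs a power of $n$, whatever method is used.

## 4. Computation and Tuning Parameters Selection

Every operation in Section 2.2 takes place in the span of the observed curves. Given their inner products, the method needs eigendecompositions of matrices of order at most $n$, followed by $O(\log n)$ explicit updates. Its cost is therefore polynomial in $n$ and $p$, and Theorem 1 applies to the computed output itself. The tuning uses $(q,\alpha,\gamma,K)$ and the sparsity bound $d$. Appendix C gives the choices of $m$ that yield the corollaries.

## 5. Conclusion

Under (H1)–(H4) with $K\ge K_0$, we have determined how fast $p$ and $d$ may grow in function-on-function regression, and how many moments the classical rate requires. Three questions remain open. When $q<q^*$ and $p/d$ is unbounded, our estimation bounds may differ by the factor $L^{\alpha-1}$. The signal size in Theorem 1(b), with $m\asymp M$, matches Theorem 2(b) when $q\ge q^*$ and $M=M_3$, but we do not claim that it is optimal otherwise. Finally, we have not studied adaptation to the class parameters.

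## Appendix

### A. Proof for Theorem 1

Write $\|U\|_{L_s}=(\mathbb E\|U\|^s)^{1/s}$ and $w=\bar q/2$, so that $1-1/w=\bar\kappa$. Note that $\nu>\alpha+1/2$. In the lemmas, $C$ does not depend on $A$, $c_0$ or $c_1$, while $C_A$ may depend on $A$. We choose $A$ and $c_1$ first, and then take $c_0$ small enough.

By (H1), (H2) and Minkowski's inequality, for $x\ge1$,

$$
\|(\Gamma_j+x^{-\alpha})^{-1/2}X_j\|_{L_q}^2\le C\sum_l\frac{\rho_{jl}}{\rho_{jl}+x^{-\alpha}}\le Cx. \tag{A.1}
$$

We use the inequality of Bousquet (2002) in the following form. Let $U_1,\ldots,U_k$ be independent copies of a random element $U$ of a separable Hilbert space, with $\|U\|\le\tau$ and $v=\sup_{\|u\|\le1}\mathbb E\langle u,U\rangle^2$. For $x>0$, with probability at least $1-e^{-x}$,

$$
\Big\|\frac1k\sum_iU_i-\mathbb EU\Big\|\le2\Big(\frac{\mathbb E\|U\|^2}k\Big)^{1/2}+\Big(\frac{2vx}k\Big)^{1/2}+\frac{3\tau x}k. \tag{A.2}
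$$

**Lemma 1.** *Under (H5), both $m\{\log(ep/\eta)/n\}^{\bar\kappa}$ and $m\delta_n\log(ed/\eta)$ are at most $Cc_0$. For $1\le r\le R$, we have $n_r\ge1$ and*

$$
m_r/n_r+\pi_r\le Cc_0^2\lambda_r^2,\qquad \{(dm_r)^{1/\kappa}+m_r^{1/\bar\kappa}\}\pi_r\le Cc_0.
$$

**Proof of Lemma 1.** Put $y=n/L$. Then (H5) gives $y\ge\max(d,c_0^{-3})$. Since $\log(ed/\eta)\le h\log(ed)$ and $\log(ep/\eta)\le hL\log(ed)$, the first two quantities are at most $mh\log(ed)y^{-\bar\kappa}$. Apply (H5), using $\log(ed)\le d$ if $\kappa\le1/2$ and $\log(ed)\le Cy^{1/6}$ otherwise.

Let $i=R-r$. Because $\varsigma^i\le m\le n^{1/3}$ and $n\ge c_0^{-3}$, the number rounded to give $n_r$ exceeds one. Thus $1/n_r\le C\varsigma^{i/2}/n$, and

$$
\pi_r\le C(1+i)\varsigma^{i/2}h/y\le C\varsigma^ih/y.
$$

The remaining claims follow from $m_r=\varsigma^{-i}m$, $\lambda_r^2\ge c_0^{-2}\varsigma^i(m+Lh)/n$ and $(dm)^{1/\kappa}+m^{1/\bar\kappa}\le2c_0y/h$. ∎

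Define

$$
D_j=(\Gamma_j+\mu)^{-1/2}(\hat\Gamma_j-\Gamma_j)(\Gamma_j+\mu)^{-1/2},\qquad T_j=\sum_ll^{\alpha/2-\gamma}\|D_j\psi_{jl}\|.
$$

**Lemma 2.** *With probability at least $1-3\eta$, every $j\in S$ is retained, $\|D_j\|\le1/4$ for every retained $j$, and $\sum_{j\in S}T_j^2\le Cdm\delta_n^2/\eta$.*

**Proof of Lemma 2.** We drop the index $j$ and write $\tilde X=(\Gamma+\mu)^{-1/2}X$. If $\|\Gamma''-\Gamma'\|_{\Gamma'}\le1/2$, then $\frac12(\Gamma'+\mu)\preceq\Gamma''+\mu\preceq\frac32(\Gamma'+\mu)$. In that case, the norms $\|\cdot\|_{\Gamma'}$ and $\|\cdot\|_{\Gamma''}$ agree within a factor of two.

*Preliminary covariances.* For independent centered elements of a Hilbert space, symmetrization and $w\le2$ give $\mathbb E\|\sum_iU_i\|^w\le2^w\sum_i\mathbb E\|U_i\|^w$. Lemma 1 implies $n'\ge cn/\log(ep/\eta)$. Hence, by (A.1) and Lemma 1,

$$
\mathbb E\|\Gamma^{(k)}-\Gamma\|_\Gamma\le Cm(n')^{-\bar\kappa}\le Cc_0.
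$$

Call a block good if $\|\Gamma^{(k)}-\Gamma\|_\Gamma\le x_0=1/700$. Each block is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks are good for every $j$, except on an event of probability at most $pe^{-N/8}\le\eta$.

Outside this event, good blocks have radius at most $4x_0$, and so does the chosen block. Two majorities intersect, so $\|\Gamma^{(k)}-\check\Gamma\|_{\check\Gamma}\le4x_0$ for some good $k$. Changing norms twice gives $\|\check\Gamma-\Gamma\|_\Gamma\le17x_0<1/40$. Consequently, a retained predictor has $\|D\|\le1/40+2/10<1/4$, and a predictor with $\|D\|\le1/40$ is retained.

*Trimmed covariances.* Condition on such a first part, and let $\mathcal K$ be the event that an observation is not trimmed. On $\mathcal K$ we have $\|\tilde X\|^2\le2mn^{2/\bar q}=2mn\delta_n$, and (A.1) gives $\Pr(\mathcal K^c)\le C/n$. Put $z_l=\langle\tilde X,\psi_l\rangle$ and $s_l^2=\rho_l/(\rho_l+\mu)$, so that $\|z_l\|_{L_q}\le Cs_l$. Hölder's inequality gives

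$$
\|\mathbb E(z_l\tilde X1_{\mathcal K^c})\|\le Cs_l\sqrt m\,\delta_n,
$$

$$
\mathbb E(z_l^2\|\tilde X\|^21_{\mathcal K})\le(2mn^{2/\bar q})^{2-w}\,\mathbb E(z_l^2\|\tilde X\|^{\bar q-2})\le Cs_l^2mn\delta_n^2 .
$$

Thus $\mathbb E\|D\psi_l\|^2\le Cm\delta_n^2$. Since $\gamma>\alpha/2+1$, Minkowski's inequality yields $\mathbb ET^2\le Cm\delta_n^2$. Markov's inequality gives the last claim with probability at least $1-\eta$.

Finally, $\sum_ls_l^2\le Cm$. The two displays therefore show that $(\tilde X\otimes\tilde X)1_{\mathcal K}$ has bias at most $Cm\delta_n$ and second moment at most $Cm^2n\delta_n^2$. By (A.2) and Lemma 1,

$$
\|D\|\le Cm\delta_n\log(ed/\eta)\le1/40
$$

with probability at least $1-\eta/d$. A union bound over $S$ finishes the proof. ∎

From now on, condition on the first two parts of the sample, assume the event of Lemma 2, and consider only retained predictors. Let $Q_{jr}$ project onto the orthogonal complement of $\{\hat\psi_{jl}:\hat\rho_{jl}\ge\mu_r\}$. Let $\theta^r$ have entries $\hat\rho_{jl}^{1/2}B_j\hat\psi_{jl}$ for $\hat\rho_{jl}\ge\mu_r$, and let $\Sigma_r$ be the covariance matrix of $Z^r=(Z_j^r)_j$.

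**Lemma 3.** *For $0\le r\le R$, the following hold.*

*(i) $(2K)^{-1}I\preceq\Sigma_r\preceq2KI$ and $\|Z_j^r\|_{L_q}\le C\sqrt{m_r}$.*

*(ii) If $\tilde B_j$ is built from a stage-$r$ array $\tilde\theta_j$ as in step (d), then*

$$
\|(\tilde B_j-B_j)(\Gamma_j+\mu_r)^{1/2}\|^2\le3\{\|\tilde\theta_j-\theta_j^r\|^2+\mu_r\|B_jQ_{jr}\|^2\}.
$$

*(iii) $\mu_r\sum_j\|B_jQ_{jr}\|^2\le Cd\lambda_r^2$.*

**Proof of Lemma 3.** Since $\|D_j\|\le1/4$ and $\mu\le\mu_r$,

$$
\tfrac34(\Gamma_j+\mu_r)\preceq\hat\Gamma_j+\mu_r\preceq\tfrac54(\Gamma_j+\mu_r). \tag{A.3}
$$

On the range of $I-Q_{jr}$, we have $\hat\Gamma_j\succeq\mu_r$. There the quadratic form of $\Gamma_j$ lies between $3/5$ and $5/3$ times that of $\hat\Gamma_j$, and (H4) gives the bounds on $\Sigma_r$. Also $\|Z_j^r\|^2\le2\|(\hat\Gamma_j+\mu_r)^{-1/2}X_j\|^2$, so (A.1) and (A.3) complete (i). For (ii), apply (A.3) and expand in the eigenbasis of $\hat\Gamma_j$.

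For (iii), drop $j$, write $Q=Q_{jr}$, and suppose that $\rho_l\ge2\mu_r$. Then

$$
(\rho_l-\hat\Gamma)Q\psi_l=Q(\Gamma-\hat\Gamma)\psi_l=-(\rho_l+\mu)^{1/2}Q(\Gamma+\mu)^{1/2}D\psi_l .
$$

On the range of $Q$, we have $\rho_l-\hat\Gamma\succeq\rho_l/2$. By (A.3), the squared operator norm of $Q(\Gamma+\mu)^{1/2}$ is at most $8\mu_r/3$. Hence $\|Q\psi_l\|\le4(\mu_r/\rho_l)^{1/2}\|D\psi_l\|$. By (H2) and (H3),

$$
\|BQ\|\le\Big(\sum_{\rho_l<2\mu_r}\|B\psi_l\|^2\Big)^{1/2}+\sum_{\rho_l\ge2\mu_r}\|B\psi_l\|\,\|Q\psi_l\|\le C(m_r^{1/2-\gamma}+m_r^{-\alpha/2}T).
$$

Lemma 2 and $\nu>\alpha$ now give

$$
\mu_r\sum_j\|B_jQ_{jr}\|^2\le Cd\,(m_r^{-2\nu}+m_r^{-2\alpha}m\delta_n^2/\eta)\le Cd\,(m/m_r)^{2\nu}\lambda^2\le Cd\lambda_r^2 .\qquad∎
$$

Let $\mathcal I_r$ be the event that $\|\hat\theta^r-\theta^r\|\le A\sqrt d\lambda_r$ and that $\hat\theta_j^r\ne0$ for at most $A^2d$ indices $j\notin S$. On $\mathcal I_r$, Lemma 3 shows that the operators $\hat B_j^r$ built from $\hat\theta^r$ satisfy

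$$
\sum_j\|(\hat B_j^r-B_j)(\Gamma_j+\mu_r)^{1/2}\|^2\le C_Ad\lambda_r^2. \tag{A.4}
$$

**Lemma 4.** *Condition also on the stages before $r$, and suppose that $\mathcal I_{r-1}$ holds. For each $j$ and $y\ge1$,*

$$
\Pr(\|\hat g_j-\mathbb EV_j\|>Cc_1\lambda_ry)\le e^{-L_ry}.
$$

**Proof of Lemma 4.** Write $\tau=\tau_r$ and $\pi=\pi_r$, so that $\tau\pi=c_1\lambda_r$. For small $c_0$, Lemma 1 gives

$$
m_r/n_r+\pi\le(\tau\pi)^2,\qquad\text{and hence}\qquad \tau\ge\pi^{-1/2}. \tag{A.5}
$$

Decompose $V=V_j=V'+V''$, where $V'=Z_j^r\otimes\epsilon$, $V''=Z_j^r\otimes W$ and $W=\sum_k(B_k-\hat B_k^{r-1})X_k$.

By independence and Lemma 3(i), $\|V'\|_{L_{\bar q}}\le C\sqrt{m_r}$, and $\mathbb E\langle u,V'\rangle^2\le C$ for $\|u\|\le1$. By (A.5) and Lemma 1,

$$
\Pr(\|V'\|>\tau/2)\le C(m_r\pi)^w=C\pi(m_r^{1/\bar\kappa}\pi)^{w-1}\le C\pi .
$$

Next, (H4) and (A.4) give $\|W\|_{L_2}\le C_A\sqrt d\lambda_r$. The sum defining $W$ has at most $(1+A^2)d$ nonzero terms. Thus (A.1), (A.4) and the Cauchy–Schwarz inequality give $\|W\|_{L_q}\le C_A\sqrt{dm_r}\sqrt d\lambda_r$. By Hölder's inequality, $\|V''\|_{L_w}\le C\sqrt{m_r}\|W\|_{L_s}$, where $s=q$ if $q\le4$ and $s=2q/(q-2)$ otherwise. In the second case, interpolate between $L_2$ and $L_q$, with weight $2/(q-2)$ on $L_q$. In both cases, Lemma 1 gives, for small $c_0$,

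$$
\|V''\|_{L_w}\le C_A\lambda_r(dm_r)^{\bar\kappa/\kappa}\le c_1\lambda_r\pi^{-\bar\kappa}=\tau\pi^{1/w}.
$$

It follows that $\Pr(\|V\|>\tau)\le C\pi$.

Let a bar denote clipping at norm $\tau$. Then $V-\bar V=\omega V$, where $0\le\omega\le1\{\|V\|>\tau\}$. Hölder's inequality, applied to $\omega\langle u,V'\rangle$ and $\omega V''$, gives

$$
\|\mathbb E(V-\bar V)\|\le C\pi^{1/2}+C\tau\pi^{1/w}\pi^{1-1/w}\le C\tau\pi .
$$

Clipping is a projection onto a ball, so $\|\bar V-\overline{V'}\|\le\min(\|V''\|,2\tau)$. This bound has second moment at most $(2\tau)^{2-w}\mathbb E\|V''\|^w\le2\tau^2\pi$. Therefore

$$
\mathbb E\|\bar V\|^2\le C(m_r+\tau^2\pi),\qquad \sup_{\|u\|\le1}\mathbb E\langle u,\bar V\rangle^2\le C(1+\tau^2\pi).
$$

Apply (A.2) with $x=L_ry$. By (A.5) and $1/n_r\le\pi$, each term is at most $C\tau\pi y$. ∎

**Lemma 5.** *For suitable $A$, $c_1$ and $c_0$, the event $\mathcal I_R$ has conditional probability at least $1-\eta$.*

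**Proof of Lemma 5.** We have $\|\theta^0\|^2\le Cd$ and $\lambda_0\ge m_0^{-\nu}\ge\varsigma^{-\nu}$, so $\mathcal I_0$ holds for large $A$.

Assume $\mathcal I_{r-1}$. Let $\chi=1-\varrho^{1/3}<1/2$, and choose $c_1$ so that $Cc_1\le\chi$ in Lemma 4. Write $(\hat g_j-\mathbb EV_j)/(2K)=\zeta_j'+\zeta_j''$, where $\zeta_j'$ is the projection onto the ball of radius $\chi\lambda_r$. Then

$$
\mathbb E\|\zeta_j''\|^2\le\chi^2\lambda_r^2\int_1^\infty2(y-1)e^{-L_ry}dy\le\lambda_r^2e^{-L_r}.
$$

Hence $\|\zeta''\|\le\sqrt d\lambda_r$, except with probability at most $(p/d)e^{-L_r}\le\eta e^{-1-(R-r)}$. These probabilities sum to less than $\eta$. It remains to deduce $\mathcal I_r$ from this bound.

Put $U=\sum_jB_jQ_{jr}X_j$. Then

$$
(\mathbb EV_j)_j=\Sigma_r(\theta^r-\hat\theta^{r-1})+\mathbb E(Z^r\otimes U).
$$

By (H4) and Lemma 3, with $\tilde\theta=\theta^r$ in part (ii), we have $\|\mathbb E(Z^r\otimes U)\|^2\le2K\,\mathbb E\|U\|^2\le Cd\lambda_r^2$. Also,

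$$
\|\theta^r-\theta^{r-1}\|^2\le\mu_{r-1}\sum_j\|B_jQ_{j,r-1}\|^2\le Cd\lambda_r^2 .
$$

The operator norm of $I-\Sigma_r/(2K)$ is at most $\varrho$, and $\lambda_{r-1}=\varrho^{-1/3}\lambda_r$. Therefore $z=\hat\theta^{r-1}+\hat g/(2K)$ satisfies

$$
z=\theta^r+u+\zeta',\qquad \|u\|\le(\varrho^{2/3}A+C)\sqrt d\lambda_r .
$$

For $j\in S$, (2.3) gives $\|\hat\theta_j^r-\theta_j^r\|\le\|u_j\|+2\lambda_r$. If $j\notin S$ and $\hat\theta_j^r\ne0$, then $\lambda_r<\|z_j\|\le\|u_j\|+\chi\|z_j\|$. In that case, both $\lambda_r$ and $\|\hat\theta_j^r\|$ are at most $\varrho^{-1/3}\|u_j\|$. Thus, for large $A$,

$$
\|\hat\theta^r-\theta^r\|\le\varrho^{-1/3}\|u\|+2\sqrt d\lambda_r\le(\varrho^{1/3}A+C)\sqrt d\lambda_r\le A\sqrt d\lambda_r .
$$

The number of nonzero groups outside $S$ is at most $(\varrho^{-1/3}\|u\|/\lambda_r)^2\le A^2d$. ∎

**Proof of Theorem 1.** The events of Lemmas 2 and 5 hold together with probability at least $1-4\eta$. Part (a) follows from (A.4) with $r=R$, after dividing by $\mu$.

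For (b), the event $\mathcal I_R$ gives $\hat S\subseteq S$. If $j\in S\setminus\hat S$, then $\|\theta_j^R\|\le2A\sqrt d\lambda_R$. Lemma 3 with $\tilde\theta_j=0$ then gives $\|B_j\Gamma_j^{1/2}\|^2\le Cd\lambda^2$. Splitting $\sum_l\|B_j\psi_{jl}\|^2$ at any $x>0$, we obtain

$$
\|\beta_j\|^2\le C(x^\alpha d\lambda^2+x^{1-2\gamma}).
$$

Take $x=(d\lambda^2)^{-1/(2\nu)}$. ∎

### B. Proof for Theorem 2

Fix orthonormal bases $\{e_l\}$ of $L_2(\mathcal S)$ and $\{\phi_k\}$ of $L_2(\mathcal T)$. Let $\epsilon$ be Gaussian with eigenpairs $(k^{-2},\phi_k)$, and let $\beta_j(t,s)=\phi_1(t)f_j(s)$. The only informative coordinate of the response is $\sum_j\langle X_j,f_j\rangle$ plus standard normal noise.

Write $X_j=\sum_ll^{-\alpha/2}z_{jl}e_l$. In the *standard design*, the $z_{jl}$ are independent standard normal variables, and each predictor has the covariance operator $\Lambda$ given by $\Lambda e_l=l^{-\alpha}e_l$. Predictors not mentioned in a construction are standard and irrelevant.

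In this section, $m$ is a positive integer and $\mathcal B_m=\{m+1,\ldots,2m\}$. When $\Gamma_j=\Lambda$, condition (H3) holds for

$$
f_j=\sum_{l\in\mathcal B_m}l^{\alpha/2}b_le_l,\qquad |b_l|\le(2m)^{-\nu-1/2}. \tag{B.1}
$$

For such an $f_j$, we have $\langle X_j,f_j\rangle=\sum_lb_lz_{jl}$.

**Lemma 6.** *Take the standard design and $d$ disjoint batches of $G$ predictors. Let $\Omega$ consist of the arrays $(\omega_{jl})$, $l\in\mathcal B_m$, that have exactly one nonzero row in each batch, with entries $\pm1$. For fixed $f_j^0$, let $f_j=f_j^0+b\sum_ll^{\alpha/2}\omega_{jl}e_l$. Suppose that $nmb^2\le J/125$, where $J=m+\log G$. Then, for every estimator, there is $\omega\in\Omega$ under which its total squared error is at least $dm^{\alpha+1}b^2/20$ with probability at least $0.05$.*

**Proof of Lemma 6.** Let $\omega$ be uniform on $\Omega$, and fix $\omega'\in\Omega$. The contributions of the batches to $\|\omega-\omega'\|^2$ are independent. A contribution $H$ equals $2m$ if the nonzero rows differ, and is distributed as $4\,\mathrm{Bin}(m,1/2)$ otherwise. Since $J\ge m\ge1$,

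$$
\mathbb Ee^{-JH/m}\le e^{-2J}+G^{-1}\{(1+e^{-4})/2\}^m\le e^{-2J}+e^{-2J/3}\le e^{-2J/5}.
$$

Hence $\Pr(\|\omega-\omega'\|^2\le dm/5)\le e^{-dJ/5}$.

Projecting and rescaling an estimator gives an array $\check\omega$ such that the total squared error is at least $m^\alpha b^2\|\check\omega-\omega\|^2$. Let $\mathcal E=\{\|\check\omega-\omega\|^2\le dm/20\}$. Let $P$ be the joint law of $\omega$ and the data, and let $P_0$ be their law when the data are instead generated with $f_j=f_j^0$.

Put $x=dJ/10$. The triangle inequality gives $P_0(\mathcal E)\le e^{-2x}$, and $\mathrm{KL}(P\|P_0)=ndmb^2/2\le0.04x$. By the variational inequality for relative entropy,

$$
xP(\mathcal E)\le0.04x+\log\{1+e^{-2x}(e^x-1)\}\le(0.04+e^{-x})x<0.95x .\qquad∎
$$

**Proof of Theorem 2.** We use four constructions.

*Step 1: noise.* Take $m=\lceil\min(M_1,M_2)\rceil$, $G=\lfloor p/d\rfloor$, $f_j^0=0$ and $b=(2m)^{-\nu-1/2}/16$. Since $nm^{-2\nu}\le\max(m,L)\le2J$, Lemma 6 applies. By (B.1), the laws belong to $\mathcal P$. This gives the lower bound $cdm^{1-2\gamma}$.

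*Step 2: a direction that rarely varies.* Form $G=\lfloor p/d\rfloor$ disjoint groups of $d$ predictors. Let $I$ be Bernoulli with mean $\pi=\min\{1,\log(G+1)/(4n)\}$. Let $\sigma_1,\ldots,\sigma_G$ be independent random signs, and put $\zeta_k=\pi^{-1/2}I\sigma_k$. Set $d_1=d$, $m=\lceil\pi^{-\kappa}/d_1\rceil$ and $s=d_1m$. Since $\log(G+1)\ge L/3$, we have $m\le C\max(1,M_3)$.

Start from an independent standard design. Let $z_k\in\mathbb R^s$ collect the scores of group $k$ with $l\in\mathcal B_m$, and let $u=s^{-1/2}(1,\ldots,1)^T$. Replace the component $u^Tz_k$ by $\zeta_k$. All covariances are unchanged. Each standardized score is now a normal variable with variance at most one, plus a term whose $L_q$ norm is at most $s^{-1/2}\pi^{-\kappa/2}\le1$. So (H1), (H2) and (H4) hold.

Under hypothesis $k\ge1$, let the regression function be $au^Tz_k=a\zeta_k$, where $a=\sqrt s(2m)^{-\nu-1/2}$. Under hypothesis $0$, let it be zero. These hypotheses satisfy (B.1) and share one design.

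Condition on the design and on all the variables used to construct it. If $I=1$ for exactly $N_1$ observations, the $G+1$ hypotheses yield at most $3^{N_1}$ distinct laws for the responses. Thus, for any disjoint events $\mathcal E_0,\ldots,\mathcal E_G$ determined by the data,

$$
\min_kP_k(\mathcal E_k)\le\frac{\mathbb E3^{N_1}}{G+1}\le\frac{e^{2n\pi}}{G+1}\le2^{-1/2}. \tag{B.2}
$$

The squared distances between the hypotheses are at least $m^\alpha a^2\ge cdm^{1-2\gamma}$. Apply (B.2) to the events that the estimator lies in disjoint balls around them. With Step 1, this proves the bound $cdM^{1-2\gamma}$.

For (b) with $d=1$, apply (B.2) to the events of exact selection. For $d\ge2$, take $d_1=d-1$ instead, and form $z_k$ from $d_1$ predictors of group $k$. Call the remaining predictor the target. Put

$$
x=\max\{1,md_1^{-1/(2\nu)}\},\qquad m'=\lfloor x\rfloor,\qquad a=2^{-\nu-1}x^{-\nu}.
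$$

Let $y_k$ be $(m')^{-1/2}$ times the sum of the target's standardized scores over $\mathcal B_{m'}$. Replace $u^Tz_k$ by $(y_k+\zeta_k)/\sqrt2$. Each $\Gamma_j$ remains $\Lambda$, and (H1) holds as before. The joint covariance of the standardized scores has eigenvalues $1$ and $1\pm2^{-1/2}$, so (H4) holds.

Under hypothesis $k\ge1$, use the regression function $a(\sqrt2u^Tz_k-y_k)=a\zeta_k$. Its coefficients satisfy (B.1), with $m'$ in place of $m$ for the target. The target has

$$
\|\beta_j\|^2\ge a^2(m')^\alpha\ge cx^{1-2\gamma}\ge c\min(1,dM_3^{-2\nu})^{(2\gamma-1)/(2\nu)}.
$$

Let $\mathcal E_k$ be the event that the selected set contains this target and lies in group $k$. Let $\mathcal E_0$ be the event that it is empty. Then (B.2) proves (b).

*Preparation for Steps 3 and 4.* It remains to prove the bound $cd\delta_n^2\bar M^{1-\alpha}$. If $q\ge4$ or $d\delta_n>1$, then $\delta_n^2\le M^{1-2\gamma}$ and nothing more is needed. Assume that $q<4$ and $d\delta_n\le1$, so that $M_4,M_5\ge1$. Write $\delta=\delta_n=n^{-\kappa}$.

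We use designs $X=X^0+\pi^{-1/2}IW$. Here $X^0$ and $W$ are centered Gaussian, $I$ is Bernoulli with mean $\pi=1/(50n)$, and the three are independent. The covariance of $X$ is the sum of those of $X^0$ and $W$. Since $\|\pi^{-1/2}I\|_{L_q}\le3\delta^{-1/2}$, condition (H1) holds for large $K_0$ provided that

$$
\operatorname{var}\langle W_j,\psi_{jl}\rangle\le9\delta\rho_{jl}\quad\text{for all }j,l. \tag{B.3}
$$

With probability at least $0.98$, the whole sample coincides with the one generated from $X^0$.

*Step 3: many possible eigenfunctions.* If $\kappa\le1/(2\alpha+2)$, then $M_4\ge\delta^{-1}\ge M_5$ and this step is not needed. Otherwise, take $m=\lceil M_4\rceil$. Then $\delta M_4$ is a negative power of $n$, so $\delta m\log(2m)\le C$.

Use the hypotheses of Lemma 6 with $G=1$, $f_j^0=e_1$ for $j\le d$, and $b=c_2\delta m^{-\alpha}$, where $c_2$ is small. The lemma applies because $nb^2\le c_2^2$. Let $X^0$ be the standard design. Let the $W_j$, $j\le d$, be independent standard normal multiples of

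$$
v_j=\frac{(1+\delta-\Lambda)f_j}{\langle(1+\delta-\Lambda)f_j,f_j\rangle^{1/2}} .
$$

Drop the index $j$. The covariance operator $\Gamma=\Lambda+v\otimes v$ satisfies $\Gamma f=(1+\delta)f$. By interlacing, $l^{-\alpha}\le\rho_l\le(l-1)^{-\alpha}$ for $l\ge2$, so $f$ is proportional to the first eigenfunction. For small $c_2$, we have $\|f-e_1\|^2\le\delta$. Thus (H2) and (H3) hold, and (H4) holds because the predictors are uncorrelated.

We check (B.3). For the first eigenfunction, it follows from $\|f\|\ge1$ and $\langle v,f\rangle^2\le\delta+2\|f-e_1\|^2\le3\delta$. The $e_l$ with $l\notin\{1\}\cup\mathcal B_m$ remain eigenfunctions and are orthogonal to $v$. Each remaining eigenpair $(\rho,\psi)$ is supported on $\{1\}\cup\mathcal B_m$ and has $(2m)^{-\alpha}\le\rho\le1$. In coordinates,

$$
(\rho-l^{-\alpha})\psi(l)=v(l)\langle v,\psi\rangle,\qquad \bar v:=\max_{l\in\mathcal B_m}|v(l)|\le Cc_2\sqrt\delta\,m^{-\alpha/2}.
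$$

Suppose that $\langle v,\psi\rangle\ne0$. Then $\rho<1$, because $v(1)\ne0$. Let $k\in\mathcal B_m$ minimize $|\rho-k^{-\alpha}|$, so that $|\rho-l^{-\alpha}|\ge cm^{-\alpha-1}|l-k|$ on $\mathcal B_m$. Summing over $l\in\{1\}\cup\mathcal B_m$ gives

$$
\langle v,\psi\rangle\Big\{1-\sum_{l\ne k}\frac{v(l)^2}{\rho-l^{-\alpha}}\Big\}=v(k)\psi(k).
$$

The summand with $l=1$ is negative. The others total at most $Cc_2^2\delta m\log(2m)\le1/2$ in absolute value. Hence $\langle v,\psi\rangle^2\le4\bar v^2\le\delta\rho$ for small $c_2$, which proves (B.3).

The laws therefore belong to $\mathcal P$. By Lemma 6 and the coupling with $X^0$, under one of them the error is at least $cd\delta^2M_4^{1-\alpha}$ with probability at least $0.05-0.02$.

*Step 4: a rotation that the response does not reveal.* Take $m=\lceil M_5\rceil$ and $\rho=(2m)^{-\alpha}$. Let $\Lambda'$ equal $\Lambda$, except that its eigenvalue is $\rho$ throughout $\mathcal B_m$. Put

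$$
\bar e=m^{-1/2}\sum_{l\in\mathcal B_m}e_l,\qquad f_\pm=e_1\cos\varphi\pm\bar e\sin\varphi,\qquad \sin^2\varphi=\frac{\delta\rho}{2d}.
$$

Let $O_\pm$ be the rotation in the plane of $e_1$ and $\bar e$ that takes $e_1$ to $f_\pm$. Under hypothesis $\pm$, the first $d$ predictors will be uncorrelated, with $f_j=f_\pm$, eigenbasis $\{O_\pm e_l\}$ and covariance operator

$$
O_\pm\Lambda'O_\pm^*=\Lambda'+(1-\rho)(f_\pm\otimes f_\pm-e_1\otimes e_1).
$$

Conditions (H2)–(H4) then hold.

To define $X^0$, start with $d$ independent $N(0,\Lambda')$ curves. Multiply their $e_1$ coordinates by $\sqrt{1-\delta}$. Replace their $\bar e$ coordinates $y_j$ by $\sqrt{1-1/d}\,(y_j-d^{-1}\sum_ky_k)$. The required joint covariance minus that of $X^0$ is supported on the $d$ planes. There it dominates the block diagonal matrix with blocks

$$
\begin{pmatrix}\delta-(1-\rho)\sin^2\varphi&\pm(1-\rho)\sin\varphi\cos\varphi\\ \pm(1-\rho)\sin\varphi\cos\varphi&\rho/d+(1-\rho)\sin^2\varphi\end{pmatrix}.
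$$

These blocks are positive semidefinite, because their diagonal entries are at least $\delta/2$ and $\rho/d$, whose product is $\sin^2\varphi$. We may thus take the difference as the covariance of $W$.

By construction, $\operatorname{var}\langle W_j,e_1\rangle\le\delta$ and $\operatorname{var}\langle W_j,\bar e\rangle\le3\rho/d$. Hence $\operatorname{var}\langle W_j,f_\pm\rangle\le5\delta$. For $l\in\mathcal B_m$,

$$
\operatorname{var}\langle W_j,O_\pm e_l\rangle=m^{-1}\operatorname{var}\langle W_j,O_\pm\bar e\rangle\le7\rho/(dm)\le7\delta\rho .
$$

So (B.3) holds.

Since $\sum_{j\le d}\langle X_j^0,\bar e\rangle=0$, the two hypotheses can be coupled to give identical samples with probability at least $0.98$. Their squared distance is $4d\sin^2\varphi=2\delta\rho\ge cd\delta^2M_5^{1-\alpha}$. Under one of them, any estimator has at least a quarter of this squared error with probability at least $0.49$.

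Taking the largest of the bounds from the four steps proves (a). ∎

### C. Proofs for the corollaries

**Proof of Corollary 1.** The lower bounds follow from Theorem 2. For the upper bounds, fix $\eta=0.005$. If the value of $m$ chosen below is less than one, then $M\le C$, and the zero estimator, whose error is at most $Cd$, suffices.

Take $m=c_0M/h$. Since $2\nu>3$, condition (H5) holds. Also $M^\alpha(M+L)/n\le2M^{1-2\gamma}$. Theorem 1 therefore bounds the error by

$$
Cd\,(M^{1-2\gamma}+\delta_n^2M^{1-\alpha}). \tag{C.1}
$$

The condition $q\ge q^*$ is equivalent to $\bar\kappa\ge(2\gamma-\alpha)/(2\alpha+4\gamma)$. It gives $\delta_n^2\le M_1^{\alpha-2\gamma}\le M^{\alpha-2\gamma}$, which proves (a).

For (b), we may assume that $q<q^*$. If $\bar M/L\le M$, use (C.1). Otherwise, take $m=c_0\bar M/(Lh)$. We have $\bar M/L\le M_3$ and $\bar M^{2\alpha+2}\le M_4^{2\alpha}M_5^2\le n$, so (H5) holds. Moreover, $m^{1-2\gamma}\le CM^{1-2\gamma}$ and

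$$
m^\alpha(m+Lh)/n\le C\bar M^{\alpha+1}/n\le C\delta_n^2\bar M^{1-\alpha}.
$$

Theorem 1 now gives (b).

Part (c) follows by substitution, using $2\gamma-1>\alpha+1$. The second entry of $\mathfrak e$ increases with $q$ and equals the first at $q^*$. The third entry is at least the second when $\kappa\ge1/(2\alpha+2)$, which holds for $q\ge q^*$. ∎

**Proof of Corollary 2.** If either growth condition fails, the corresponding bound in Theorem 2 stays away from zero along a subsequence. This proves necessity.

If $dM^{1-2\gamma}\to0$, then $M_3\to\infty$, so $d=o(n^\kappa)$ and $d\delta_n^2\to0$. For each fixed $\eta$, the bound (C.1) holds with a constant depending on $\eta$, and it tends to zero. Letting $\eta\to0$ slowly proves sufficiency in (a). The condition $dM_3^{1-2\gamma}\to0$ is the one stated for $q\le4$. For such $q$, it implies the corresponding conditions on $M_1$ and $M_2$, because $\alpha+2\gamma<4\gamma\le2\gamma/\kappa$.

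Under the condition in (b), fix $\eta$ and $y\ge1$, and take $m=yd^{1/(2\nu)}$. Then (H5) holds for large $n$, and $dm/n$, $dL/n$ and $d\delta_n^2$ tend to zero. Hence $\limsup d\lambda^2\le y^{-2\nu}$. Let $y\to\infty$ and $\eta\to0$ slowly, and apply Theorem 1(b). ∎
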